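# Online Adaptation to Class-Prior Shift from Positive and Unlabeled Data without a Given Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for tracking a drifting class prior start from a statistic that is already known to separate the classes. With positive and unlabeled (PU) source data and high-dimensional features, the source sample may be far too small to supply one. We ask: *how much harder is online tracking when the statistic must be learned too?* We determine the minimax cumulative squared tracking error up to a factor $\log^4(eT)$, jointly in the horizon $T$, the variation $V_T$, the feature dimension $p$, the class separation $d$, the source prior and both source sample sizes. Our method learns the statistic from the source data and the unlabeled stream together. It needs neither a lower bound on $d$ nor a source stability condition. The rate contains a new term that couples the drift with the source size. This term saturates at $T^{1/5}V_T^{2/5}p^{2/5}d^{-8/5}$, because a large enough drift reveals the separating direction. For $p=1$ we recover the known PU tracking bound. For large $p$ we obtain sublinear error in regimes where that bound is vacuous for every statistic trained on source data alone. We also give a polynomial-time variant with a weaker dependence on $p$.

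## 1 Introduction

Under class-prior shift, the class proportions change after training while each class keeps its distribution. Online methods follow these proportions through an unlabeled stream (Wu et al., 2021; Bai et al., 2022; Baby et al., 2023). They evaluate a fixed statistic, usually a pretrained classifier, on the stream and convert its mean into a prior estimate.

Anonymous (2026) extended this approach to source data consisting of $n_+$ positives and $n_u$ unlabeled examples with prior $\pi_0$. Their main theorem bounds the cumulative squared tracking error by

$$
\widetilde O\left(\frac1{d_{\min}^2}+\frac{T^{1/3}V_T^{2/3}}{d_{\min}^{4/3}}+\frac{1}{d_{\min}^2(1-\pi_0)^2}\Big\{\frac{W_{\rm U}}{n_u}+\frac{W_+}{n_+}\Big\}\right),\tag{1}
$$

where $W_{\rm U}=\sum_t(1-\pi_t)^2$ and $W_+=\sum_t(\pi_t-\pi_0)^2$. The theorem assumes that a scalar statistic is given, that a lower bound $d_{\min}$ on its class separation is known, and that the source sample is large enough to estimate this separation stably. The authors leave the choice of the statistic open. That choice is hardest in a typical PU application, where features are many and confirmed positives are few.

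We therefore ask: *what is the price of not being given the statistic?*

Our answer is that the drift itself acts as supervision. If the prior has moved little, a running average tracks it well. If it has moved a lot, differences between parts of the stream point along the direction that separates the classes, and the source data are needed only to calibrate that direction. Balancing these two cases adds to the temporal term

$$
\min\left\{T^{1/3}V_T^{2/3}\Big(\frac{p-1}{d^4s}\Big)^{2/3},\ \ \frac{T^{1/5}V_T^{2/5}(p-1)^{2/5}}{d^{8/5}}\right\},\qquad s=\frac{(1-\pi_0)^2n_+n_u}{n_++n_u}.
$$

The first branch shows that temporal and source difficulties, which separate in Eq. (1), now interact. The second branch does not involve the source data and is of lower order in $T$.

We make three contributions.

- We remove all three assumptions behind Eq. (1). Our bound uses the separation of the best linear statistic of the features and keeps the path-dependent source term (Theorem 1). A polynomial-time variant has the same leading terms (Theorem 2).
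- We prove a lower bound that matches every term, in all parameter regimes, over a single model class (Theorem 3). We also show that inserting a source-trained statistic into Eq. (1) can lose a power of $T$ (Proposition 3).
- We transfer the tracking bound to dynamic classification regret (Corollary 1).

Appendix A discusses earlier work and the origin of the tools we use.

## 2 Problem Formulation and Performance Metric

**Online class-prior shift with PU data.** We use the sampling model of Anonymous (2026). Let $P_\pi:=\pi P_++(1-\pi)P_-$. The source data $S_0$ contain $n_+$ draws from $P_+$ and $n_u$ draws from $P_{\pi_0}$, where $\pi_0\in(0,1)$ is known. At round $t\le T$, the learner computes $\widehat\pi_t\in[0,1]$ from $S_0,X_1,\dots,X_{t-1}$ and then observes $X_t\sim P_{\pi_t}$. The path $\pi_{1:T}$ is deterministic and unknown, and all observations are independent.

**Features in place of a statistic.** The learner knows a feature map $\psi:\mathcal X\to\mathbb R^p$. Write $\mu_\pm:=\mathbb E_{P_\pm}\psi(X)$, $\Delta:=\mu_+-\mu_-$ and $d:=\|\Delta\|>0$. A unit vector $w$ defines the statistic $\langle w,\psi\rangle$, whose separation is $b(w):=\langle w,\Delta\rangle$. The best separation is $d$. Neither $d$ nor the direction attaining it is known.

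**Assumption 1.** For all $\pi\in[0,1]$ and $w\in\mathbb R^p$,
$$\mathbb E_{P_\pi}\exp\langle w,\psi(X)-\mu_--\pi\Delta\rangle\le e^{\|w\|^2/2}.$$

Every $[0,1]$-valued statistic satisfies this with $p=1$. So do Gaussian classes with $d\le1$ and covariances at most $\frac34I$. The covariances may be unknown and unequal. Considering the variance at $\pi=1/2$ shows that $d\le2$.

**Prior-tracking error.** We bound $L_T:=\sum_{t\le T}(\widehat\pi_t-\pi_t)^2$ in terms of $V_T:=\sum_{t=2}^T|\pi_t-\pi_{t-1}|$.

**Notation.** Set

$$
\ell:=\log(eT),\quad \rho:=1-\pi_0,\quad N:=n_++n_u,\quad s:=\frac{\rho^2n_+n_u}{N},\quad B:=TV_T^2,\quad D:=\frac{p-1}{d^4}.
$$

The temporal and finite-source terms of Eq. (1), evaluated at the best statistic, are

$$
G:=\frac{B^{1/3}}{d^{4/3}},\qquad F:=\frac1{d^2\rho^2}\Big\{\frac{W_{\rm U}}{n_u}+\frac{W_+}{n_+}\Big\}.
$$

The new *interaction term* is

$$
J:=\min\{B^{1/3}(D/s)^{2/3},\,H\},\qquad H:=(BD^2)^{1/5}.\tag{2}
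$$

The symbols $C,c$ denote positive universal constants that may change between occurrences, and $x\lesssim y$ means $x\le Cy$.

## 3 Learning the Statistic from the Source Data and the Stream

### 3.1 Contrasts that expose the separating direction

Assume $n_+,n_u\ge4$. Divide each source sample into four equal parts, dropping at most three examples. In describing and analyzing the method, we let $n_+,n_u,N,s,F$ refer to one part. Each changes by a factor of at most 7, which does not affect the theorems. Let $\pi_c:=(n_++\pi_0n_u)/N$.

Fix $t\ge5$ and put $m:=\lfloor(t-1)/4\rfloor$. *Fold* $j\in\{1,2,3,4\}$ consists of source part $j$ and the rounds $j,j+4,\dots,j+4(m-1)$. Each observation in a fold has a prior, namely $1$, $\pi_0$ or some $\pi_i$.

Split the fold into source and stream, and split the source into positive and unlabeled examples. Split the stream recursively into consecutive halves, with sizes differing by at most one, down to single rounds. A split into sets $I,I'$ defines the Haar vector

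$$
\sqrt{\frac{|I||I'|}{|I|+|I'|}}\left(\frac{\mathbf 1_I}{|I|}-\frac{\mathbf 1_{I'}}{|I'|}\right).
$$

These $m+1$ vectors are an orthonormal basis of the zero-sum vectors that are constant on each source sample. We list the positive–unlabeled split first, the source–stream split second, and the stream splits by increasing depth.

Applying this basis to the priors of fold $j$ gives $\theta^j\in\mathbb R^{m+1}$. Applying it to the features gives the observed matrix

$$
Y^j=\theta^j\Delta^\top+\Xi^j\in\mathbb R^{(m+1)\times p}.
$$

The four noise matrices are independent. By Assumption 1, $a^\top\Xi^jw$ is sub-Gaussian with variance proxy 1 for all fixed unit vectors $a,w$.

### 3.2 Selecting a direction

A *sign contrast* is a vector $a\in\{0,\pm k^{-1/2}\}^{m+1}$ with exactly $k=k(a)\ge1$ nonzero entries. A *dictionary* is a finite list of unit vectors $w$ computed from folds 1 and 2. Each entry has an integer label $k(w)\ge1$, and at most $(2T)^k$ entries have label $k$.

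The *full dictionary* contains, for every sign contrast $a$, the normalization $w_a$ of $(Y^1)^\top a$, with label $k(a)$. A zero vector is normalized to any fixed unit vector. With $\operatorname{pen}(\cdot):=2\sqrt{\ell\,k(\cdot)}$, we select on fold 3:

$$
(\widehat w_t,\widehat a)\in\arg\max_{w,a}\ \big\{|a^\top Y^3w|-2\operatorname{pen}(w)-2\operatorname{pen}(a)\big\}.\tag{3}
$$

Here $w$ ranges over the dictionary and $a$ over sign contrasts. For $p=1$ we simply take $\widehat w_t=1$.

We measure the quality of this choice by $\Lambda_t:=1/(b(\widehat w_t)^2+1/s)$. It is governed by the *spread* of all priors so far,

$$
A_t:=\min_q\Big\{s+N(\pi_c-q)^2+\sum_{i\le t}(\pi_i-q)^2\Big\},
$$

which is nondecreasing in $t$ and at least $s$. Of the two average stream priors in folds 1 and 3, let $q_t$ be the one closer to $\pi_c$, and put

$$
U_t:=s+\frac{Nm}{N+m}(q_t-\pi_c)^2 .
$$

**Proposition 1.** *Let $p\ge2$ and $A_\circ:=C_\circ\ell^2(\sqrt D+G+H)$, where $C_\circ$ is a large enough universal constant. For each $t\ge5$, with probability at least $1-C/T$:*

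*(a) $\Lambda_t\lesssim d^{-2}+\ell^2D/U_t$.*

*(b) If $A_t\ge A_\circ$, then $\Lambda_t\lesssim d^{-2}+\ell^2D/A_t$.*

In part (b), the unobserved spread of the stream counts as much as the known spread $s$ of the source data. The proof is in Appendix B.

## 4 Online Prior Tracking with a Learned Statistic

### 4.1 Calibration and tracking

Project the features of fold 4 onto $\widehat w_t$. Let $\widehat\mu$ be the mean of all source projections. Let $\widehat b$ be the positive mean minus the source-unlabeled mean, divided by $\rho$.

For $h\le m$, let $\bar y_h$ be the mean of the last $h$ stream projections. Let $\widehat y$ be the midpoint of the last nonempty set among

$$
\bigcap_{h'\le h}\big[\bar y_{h'}-4\sqrt{\ell/h'},\ \bar y_{h'}+4\sqrt{\ell/h'}\big],\qquad h=1,\dots,m.
$$

We output $\pi_c$ in the first four rounds, and afterwards

$$
\widehat\pi_t:=\operatorname{proj}_{[0,1]}\Big(\pi_c+\frac{\widehat b}{\widehat b^2+1/s}\,(\widehat y-\widehat\mu)\Big).\tag{4}
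$$

The term $1/s$ makes a stability condition unnecessary. The method uses neither $d$ nor $V_T$.

Let $\beta_t(h)$ be the largest distance between $\pi_t$ and the average prior of the last $h'$ rounds of fold 4, over $h'\le h$. Put

$$
\nu_t:=\frac1N+\frac{(\pi_t-\pi_c)^2}{s}=\frac1{\rho^2}\Big\{\frac{(1-\pi_t)^2}{n_u}+\frac{(\pi_t-\pi_0)^2}{n_+}\Big\},
$$

so that $\sum_t\nu_t=d^2F$.

**Proposition 2.** *For every $t\ge5$,*

$$
\mathbb E\big[(\widehat\pi_t-\pi_t)^2\mid\widehat w_t\big]\lesssim\min_{h\le m}\Big\{\beta_t(h)^2+\frac{\ell\Lambda_t}{h}\Big\}+\Lambda_t\nu_t+\frac1T .
$$

Combining the two propositions gives our main result. Let $T_\star$ be the number of rounds $t\le T$ at which

$$
\min_q\sum_{i\le t}(\pi_i-q)^2<2C_\circ\ell^2\,(p/d^2+G).
$$

**Theorem 1.** *Suppose Assumption 1 holds and $n_+,n_u\ge4$. For every prior path, the estimates in Eq. (4) with the full dictionary satisfy*

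$$
\begin{aligned}
\mathbb E L_T\le{}& C\ell^2\Big\{\frac1{d^2}+\frac{T^{1/3}V_T^{2/3}}{d^{4/3}}\Big\}+\frac{C}{d^2(1-\pi_0)^2}\Big\{\frac{W_{\rm U}}{n_u}+\frac{W_+}{n_+}\Big\}\\
&+C\ell^4\Big\{J+\frac Ds\Big(1+\frac{T_\star}{N}\Big)\Big\}.
\end{aligned}\tag{5}
$$

The first line is Eq. (1) for the best linear statistic. The second line is the whole cost of learning that statistic. Its last term stops accumulating after round $T_\star$, by which time the drift has revealed the direction.

**Remark 1.** For $p=1$ the second line vanishes. We then obtain Eq. (1) in expectation, with the true $d$ in place of $d_{\min}$ and no stability condition. If that condition does hold, the high-probability form in Anonymous (2026, Theorem 1) also follows, up to constants.

**Remark 2.** Theorem 1 also holds, with $p$ replaced by 2, when $\psi$ takes values in the unit ball of any separable Hilbert space. This covers bounded kernels, for which $d$ is the maximum mean discrepancy. Both remarks are proved in Appendix C.4.

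The full dictionary has exponential size. The *spectral dictionary* has only $2(m+1)$ entries, all with label 1. These are the normalized rows of $Y^1$ and, for each $K\le m+1$, a top left singular vector of $(Y^1_{\le K})^\top Y^2_{\le K}$, where the subscript keeps the first $K$ rows. For fixed $w$, the maximization over $a$ in Eq. (3) reduces to sorting the entries of $|Y^3w|$. The method then runs in polynomial time.

**Theorem 2.** *Under the conditions of Theorem 1, the spectral dictionary gives*

$$
\mathbb E L_T\lesssim\ell^2\Big\{\frac{T^{1/3}V_T^{2/3}}{d^{4/3}}+\frac{T^{1/4}V_T^{1/2}p^{1/2}}{d^{3/2}}+\frac p{d^2}\Big\}+F+\ell^4\frac Ds\Big(1+\frac TN\Big).
$$

### 4.2 Lower bounds for an unknown statistic

Let $\mathcal M(p,d,V)$ contain all models on $\mathbb R^p$ that satisfy Assumption 1 with $\psi$ the identity, have separation in $[d,2d]$, and have $V_T\le V$. In this subsection and in Appendix D, the quantities $B,D,G,H,J$ are evaluated at the class parameters $d$ and $V$.

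**Theorem 3.** *Let $T,p,n_+,n_u\ge1$, $\pi_0\in(0,1)$, $d\in(0,1/8]$ and $V\ge0$. Every estimator, even one that sees the entire stream in advance, satisfies*

$$
\sup_{\mathcal M(p,d,V)}\mathbb E L_T\ge c\min\Big\{T,\ \frac1{d^2}+G+\frac{T}{d^2s}+J+\frac Ds\Big(1+\frac TN\Big)\Big\}.\tag{6}
$$

*Proof sketch.* We tilt a Gaussian law along a random direction. The information available about the prior on one block of observations is at most the signal energy of that block, multiplied by the total energy divided by $p$. Perturbing blocks of the stream gives $d^{-2}$, $G$ and $J$. Perturbing the smaller source sample gives the source terms. Appendix D has the details.

Since $F\le T/(d^2s)$, $T_\star\le T$ and $L_T\le T$, Theorem 1 matches Eq. (6). Thus, *for $n_+,n_u\ge4$, Eq. (6) is the minimax rate up to a factor $C\ell^4$.*

In particular, learning the statistic costs only logarithmic factors whenever $p\le\min\{(TV^2d^2)^{1/3},d^2N\}$. Indeed, in that case $J\le G$, and either $G>T$ or $\frac Ds(1+\frac TN)\le 2T/(d^2s)$. This condition can be met by unlabeled data alone.

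The next result limits what Eq. (1) can give when the statistic is trained beforehand.

**Proposition 3.** *Let $p\ge2$, $d\le1/8$ and $d^2s\ge1$. Consider any rule that maps PU data of sizes $n_+,n_u$ to a statistic $\phi:\mathbb R^p\to[0,1]$. There is a pair $(P_+,P_-)$ in $\mathcal M(p,d,V)$ for which, with probability at least $1/2$,*
$$(\mathbb E_{P_+}\phi-\mathbb E_{P_-}\phi)^2\le Cs/D .$$

On this event, any valid $d_{\min}$ in Eq. (1) has $d_{\min}^{-2}\gtrsim D/s$. Table 1 shows the consequence.

**Table 1.** Worst-case orders, without logarithms, for constant $d$ and $\pi_0$, $V=\sqrt T$ and $n_u=T$.

| $p$ | $n_+$ | Best statistic given | Eq. (1), source-trained statistic | This paper (minimax) |
|---|---|---|---|---|
| $T$ | $T^{1/2}$ | $T^{2/3}$ | $T$ | $T^{4/5}$ |
| $T^{1/2}$ | $T^{1/4}$ | $T^{3/4}$ | $T$ | $T^{3/4}$, in polynomial time |

## 5 Dynamic Classification Regret

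Fix a classification score before seeing $S_0$. Let $\mathrm{Reg}_T$ be the cumulative excess zero–one risk over the best threshold of that score at each $\pi_t$. Anonymous (2026, Theorem 4 and Proposition 6) construct from $S_0$ a map from priors to thresholds. With probability at least $1-\delta$, evaluating this map at any sequence of prior estimates gives $\mathrm{Reg}_T\le2\sqrt{TL_T}+2T\bar\epsilon$, where

$$
\bar\epsilon:=\sqrt{\tfrac12\log(4/\delta)}\ \max\big\{n_+^{-1/2},\ (n_u^{-1/2}+\pi_0n_+^{-1/2})/\rho\big\}.
$$

**Corollary 1.** *Let $\mathcal B_T$ be the right-hand side of Eq. (5). Evaluating this threshold map at our estimates gives $\mathbb E\,\mathrm{Reg}_T\le2\sqrt{T\mathcal B_T}+2T\bar\epsilon+\delta T$.*

*Proof.* The regret is at most $T$ on the exceptional event. Apply Jensen's inequality and Theorem 1. ∎

## 6 Conclusion and Limitations

Online prior tracking from PU data does not require a separating statistic in advance. We determined the minimax cost of learning one, up to logarithms. The cost couples the drift with the source size, and the coupling is capped because the drift reveals the statistic.

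**Limitations.** We assume a known $\pi_0$ and a known sub-Gaussian scale, and the method stores past features. We have not optimized the logarithms or run experiments. The lower bound concerns the worst path of a given variation. The method of Theorem 1 takes exponential time for $p\ge2$, and Theorem 2 matches it only in some regimes. We do not know whether the full rate is attainable in polynomial time.

## References

Anonymous. Online adaptation to class-prior shift from positive and unlabeled data. Under review for ICLR 2027, 2026.

D. Baby and Y.-X. Wang. Online forecasting of total-variation-bounded sequences. *NeurIPS*, 2019.

D. Baby, X. Zhao, and Y.-X. Wang. An optimal reduction of TV-denoising to adaptive online learning. *AISTATS*, 2021.

D. Baby, S. Garg, T.-C. Yen, S. Balakrishnan, Z. Lipton, and Y.-X. Wang. Online label shift: Optimal dynamic regret meets practical algorithms. *NeurIPS*, 2023.

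D. Baby et al. Adaptive estimation and learning under temporal distribution shift. arXiv:2505.15803, 2025.

Y. Bai, Y.-J. Zhang, P. Zhao, M. Sugiyama, and Z.-H. Zhou. Adapting to online label shift with provable guarantees. *NeurIPS*, 2022.

L. Birgé and P. Massart. Gaussian model selection. *J. Eur. Math. Soc.*, 2001.

P. R. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. arXiv:2211.01126, 2022.

A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, 1997.

G. H. Hardy and J. E. Littlewood. A maximal theorem with function-theoretic applications. *Acta Math.*, 1930.

I. Kaddouri and M. Ndaoud. Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models. arXiv:2610.09123, 2026.

V. Karagulyan and M. Ndaoud. Adaptive mean estimation in the hidden Markov sub-Gaussian mixture model. arXiv:2406.12446, 2024.

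R. G. Krutchkoff. Classical and inverse regression methods of calibration. *Technometrics*, 1967.

O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.

J. Mielniczuk, W. Rejchel, and P. Teisseyre. Prior shift estimation for positive unlabeled data through the lens of kernel embedding. *AISTATS*, 2026.

M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.*, 2022.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

A. F. Vaz, R. Izbicki, and R. B. Stern. Quantification under prior probability shift: the ratio estimator and its extensions. *JMLR*, 2019.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

R. Wu, C. Guo, Y. Su, and K. Weinberger. Online adaptation to label distribution shift. *NeurIPS*, 2021.

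Y. Zhang and N. Weinberger. Mean estimation in high-dimensional binary Markov Gaussian mixture models. arXiv:2206.02455, 2022.

Y.-J. Zhang, P. Zhao, and M. Sugiyama. Non-stationary online learning for curved losses: Improved dynamic regret via mixability. *ICML*, 2025.

## A Additional related work

**Online tracking.** The closest work is Anonymous (2026). The setting, the weights $W_{\rm U},W_+$, and the necessity of the first three terms of Eq. (6) in scalar models are theirs. So is the idea of rescaling the separation while keeping the target law fixed. The temporal exponent in online forecasting goes back to Baby and Wang (2019). Vector-valued dynamic regret bounds, such as that of Zhang et al. (2025), carry a power of the dimension on the $T^{1/3}$ term.

**A single target distribution.** Vaz et al. (2019) study ratio estimators and the choice of their statistic. Mielniczuk et al. (2026) give a kernel estimator for PU data. Gerber and Polyanskiy (2022) show that testing is possible without learning the class distributions, with a trade-off in the product of the sample sizes. The last term of Eq. (6) is an estimation analogue of that trade-off.

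**Learning a direction from temporal structure.** Zhang and Weinberger (2022), Karagulyan and Ndaoud (2024), and Kaddouri and Ndaoud (2026) show that persistent hidden labels help in high-dimensional mixtures. The energy threshold $\sqrt{kp}$ for $k$ switches is implicit in the rates of Zhang and Weinberger. The effective separation in Eq. (7) below has the form found by Ndaoud (2022). These papers treat binary labels. We treat an arbitrary real-valued path that must be predicted online and calibrated from PU data. To our knowledge, the term $J$ and the joint rate in Eq. (6) are new.

**Tools.** The window rule is due to Lepski (1990) and Goldenshluger and Nemirovski (1997). The passage from local to total-variation bounds follows Baby et al. (2021, 2025). Eq. (3) is penalized selection in the style of Birgé and Massart (2001). Eq. (4) is a form of inverse calibration (Krutchkoff, 1967). Lemma 5 uses the information argument of Russo and Zou (2016). The testing reductions are those of Le Cam and Assouad (Tsybakov, 2009).

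## B Proofs for the learned statistic

We use the following elementary relations. Since $V_T\le T$ and $d\le2$, we have $V_T\le B^{1/3}\le3G$. For $p\ge2$, we have $d^{-2}\le\sqrt D\le p/d^2$. Finally, $H=G^{3/5}(d^2D)^{2/5}\le G+p/d^2$.

### B.1 Haar coefficients of the prior path

**Lemma 1.** *For each fold $j$:*

*(i) $\|\theta^j\|^2\le A_t\le16\|\theta^j\|^2+16V_T$.*

*(ii) $\sum_{k>K}|\theta^j_k|\le5\sqrt{B/K}$ for every integer $K\ge2$.*

*(iii) If $A_t\ge32V_T$ and $x:=A_t/(32\ell)$, some sign contrast $a$ has $\langle a,\theta^j\rangle^2\ge x$ and $k(a)\le3+18\sqrt{B/x}$.*

*Proof.* (i) By Parseval's identity, $\|\theta^j\|^2$ is the centered sum of squares of the priors in the fold. Since $n_+(1-q)^2+n_u(\pi_0-q)^2=s+N(\pi_c-q)^2$, it equals the minimum defining $A_t$ with the sum restricted to the fold. This gives the first inequality.

For the second, cut $\{1,\dots,4m\}$ into consecutive groups of four and add the remaining rounds up to $t$ to the last group. Each group has at most eight rounds and contains exactly one round $i'$ of the fold. For $i$ in the group,
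$$(\pi_i-q)^2\le2(\pi_{i'}-q)^2+2|\pi_i-\pi_{i'}|,$$
and $|\pi_i-\pi_{i'}|$ is at most the variation within the group. Sum over $i$ and minimize over $q$.

(ii) An interval $I$ that is split at depth $g\ge0$ has $2\le|I|\le\lceil m2^{-g}\rceil$, so $|I|\le2T2^{-g}$. Its coefficient is at most $\frac12\sqrt{|I|}$ times the variation on $I$. The absolute coefficients at depth $g$ therefore sum to at most $\sqrt{B2^{-g}}$.

At most $2^g+1$ basis vectors precede depth $g$. Hence indices above $K$ have depth at least $g_0:=\lfloor\log_2(K-1)\rfloor$, and $2^{g_0}\ge K/2$. Summing the geometric series proves the claim.

(iii) Let $\theta_{(k)}$ be the $k$th largest absolute coefficient. By (i), $\|\theta^j\|^2\ge\ell x$. Since $\sum_{k\le m+1}1/k\le\ell$, some $k$ has $k\theta_{(k)}^2\ge x$. Let $a$ carry the signs of the $k$ largest coefficients. Then $\langle a,\theta^j\rangle^2\ge x$.

If $k\ge4$, at least $k/2$ of these coefficients have index above $\lfloor k/2\rfloor\ge k/3$. Part (ii) gives $\frac k2\sqrt{x/k}\le5\sqrt{3B/k}$, so $k\le18\sqrt{B/x}$. ∎

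### B.2 The selection rule

**Lemma 2.** *For any dictionary, the following holds with probability at least $1-T^{-2}$. If an entry $w$ and a sign contrast $a$ satisfy*
$$b(w)^2\langle a,\theta^3\rangle^2\ge576\,\ell\max\{k(w),k(a)\},$$
*then $|b(\widehat w_t)|\ge|b(w)|/3$.*

*Proof.* Condition on folds 1 and 2, and write $r(w,a):=\operatorname{pen}(w)+\operatorname{pen}(a)$. There are at most $e^{\ell(k+k')}$ pairs with $k(w)=k$ and $k(a)=k'$. Each violates $|a^\top\Xi^3w|\le r(w,a)$ with probability at most $2e^{-2\ell(k+k')}$. The total failure probability is at most $2/(eT-1)^2\le T^{-2}$.

Suppose there is no violation, and let $y(w,a):=|b(w)\langle a,\theta^3\rangle|$. The objective in Eq. (3) lies between $y-3r$ and $y-r$. Write $y_*:=y(\widehat w_t,\widehat a)$. The hypothesis gives $y(w,a)\ge6r(w,a)$, so comparing the maximizer with $(w,a)$ yields
$$y_*\ge r(\widehat w_t,\widehat a)+3r(w,a)\ge\operatorname{pen}(\widehat a)+3\operatorname{pen}(w)>0 .$$
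Comparing it with $(w,\widehat a)$ yields
$$y(w,\widehat a)\le y_*+3\operatorname{pen}(w)+2\operatorname{pen}(\widehat a)\le3y_* .$$
Divide by $|\langle\widehat a,\theta^3\rangle|>0$. ∎

**Lemma 3.** *Let $p\ge2$, and let $a,a'$ be deterministic sign contrasts with at most $k$ nonzero entries. Suppose the dictionary contains $w_a$ with label $k(a)$, and*
$$\min\{\langle a,\theta^1\rangle^2,\langle a',\theta^3\rangle^2\}\ge x\ge C_1\ell\,(k/d^2+\sqrt{kD})$$
*for a large enough universal $C_1$. Then $b(\widehat w_t)^{-2}\lesssim d^{-2}+\ell D/x$ with probability at least $1-C/T$.*

*Proof.* Write $(Y^1)^\top a=\pm\sigma\Delta+\zeta$ with $\sigma:=|\langle a,\theta^1\rangle|$. Each coordinate of $\zeta$ has $\mathbb Ee^{\zeta_i^2/4}\le\sqrt2$, so Jensen's inequality gives $\mathbb Ee^{\|\zeta\|^2/(4p)}\le\sqrt2$. Hence, with probability at least $1-C/T$,
$$\|\zeta\|^2\le8p\ell,\qquad|\langle\zeta,\Delta\rangle|\le2d\sqrt\ell .$$
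Whenever $\sigma d\ge4\sqrt\ell$, this gives $|b(w_a)|\ge\frac12\sigma d^2/(\sigma d+\sqrt{8p\ell})$, and so

$$
b(w_a)^{-2}\le\frac8{d^2}+\frac{64p\ell}{d^4\sigma^2}.\tag{7}
$$

Under the hypothesis, the right-hand side is at most $8/d^2+128\ell D/x$. Therefore
$$b(w_a)^2x\ge\min\{d^2x/16,\ x^2/(256\ell D)\}\ge576\,\ell k .$$
Apply Lemma 2 to $(w_a,a')$. ∎

### B.3 Proof of Proposition 1

(a) We have $(\theta^j_1)^2=s$ and $(\theta_2^j)^2\ge U_t-s$ for $j=1,3$. Put $x:=\max\{s,U_t-s\}\ge U_t/2$. If $x\ge2C_1\ell\sqrt D$, apply Lemma 3 with $k=1$ and the first or second coordinate vector. Otherwise, $\Lambda_t\le s\le x\le4C_1^2\ell^2D/x$. This argument uses only the normalized rows of $Y^1$, so it also covers the spectral dictionary.

(b) Take $C_\circ\ge96$. Then $A_t\ge32V_T$, and $x:=A_t/(32\ell)\ge(C_\circ/32)\,\ell\,(\sqrt D+G+H)$. Lemma 1(iii) supplies contrasts for folds 1 and 3 with $k\le3+18\sqrt{B/x}$. Moreover,

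$$
k/d^2+\sqrt{kD}\lesssim\sqrt D+G^{3/2}x^{-1/2}+H^{5/4}x^{-1/4}\le\sqrt D+G+H,
$$

with a constant independent of $C_\circ$. For large $C_\circ$, Lemma 3 applies and gives the claim. ∎

## C Proofs for online prior tracking

### C.1 Proof of Proposition 2

Condition on $\widehat w_t$, which is independent of fold 4. Write $b:=b(\widehat w_t)$ and $M(\pi):=\langle\widehat w_t,\mu_-\rangle+b\pi$.

*The window.* With probability at least $1-1/T$, every $\bar y_h$ is within $2\sqrt{\ell/h}$ of its mean. The complementary event contributes at most $1/T$. We claim that on this event $e:=\widehat y-M(\pi_t)$ satisfies

$$
|e|\lesssim|b|\beta_t(h)+\sqrt{\ell/h}\qquad\text{for all }h\le m.\tag{8}
$$

Let $h_0$ be the largest $h$ with $|b|\beta_t(h)\le2\sqrt{\ell/h}$. If there is none, then $\widehat y$ lies in the first interval and $|e|\le|b|\beta_t(1)+6\sqrt\ell\le4|b|\beta_t(1)$. This suffices because $\beta_t$ is nondecreasing.

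Otherwise, the first $h_0$ intervals contain $M(\pi_t)$, so $|e|\le8\sqrt{\ell/h_0}$. This proves Eq. (8) for $h\le h_0$. For $h>h_0$, use $|b|\beta_t(h)>2\sqrt{\ell/(h_0+1)}\ge\sqrt{2\ell/h_0}$.

*The calibration.* Put $\tau:=s^{-1/2}$, $z:=(\widehat b-b)/\tau$ and $z':=\sqrt N(\widehat\mu-M(\pi_c))$. Both $z$ and $z'$ are sub-Gaussian with proxy 1. With $g:=\widehat b/(\widehat b^2+\tau^2)$, the error before projection is

$$
(gb-1)(\pi_t-\pi_c)+g\,(e-z'/\sqrt N).\tag{9}
$$

Since $gb-1=-\tau(z\widehat b+\tau)/(\widehat b^2+\tau^2)$, we have

$$
|g|\le(\widehat b^2+\tau^2)^{-1/2},\qquad|gb-1|\le\tau(1+|z|)(\widehat b^2+\tau^2)^{-1/2}.\tag{10}
$$

The triangle inequality gives $(b^2+\tau^2)^{1/2}\le(1+|z|)(\widehat b^2+\tau^2)^{1/2}$. Hence the square of Eq. (9) is at most a constant times

$$
(1+|z|)^4\Lambda_t\big\{(\pi_t-\pi_c)^2/s+z'^2/N+e^2\big\}.
$$

Insert Eq. (8), use $\Lambda_tb^2\le1$, and take expectations. The moments of $z$ and $z'$ that occur are bounded by universal constants, and projection cannot increase the error. ∎

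### C.2 Summing the window errors

**Lemma 4.** *(i) For $\lambda\ge1/4$,*
$$\sum_{t=5}^T\min_{h\le m}\{\beta_t(h)^2+\lambda/h\}\lesssim\lambda\ell+B^{1/3}(\lambda\ell)^{2/3}.$$
*(ii) For every $t_1\le T$,*
$$\sum_{t=5}^{t_1}\{\beta_t(m)^2+(\pi_t-q_t)^2\}\lesssim A_{t_1}.$$

*Proof.* (i) Greedily partition the horizon into at most $1+V_T/\varepsilon$ intervals on which the prior oscillates by at most $\varepsilon$. Consider an interval starting at $t_0$. If $t-t_0\ge4$, take $h=\lfloor(t-t_0)/4\rfloor\le m$. The last $h$ rounds of fold 4 lie in $[t-4h,t]$, so $\beta_t(h)\le\varepsilon$. In the other four rounds take $h=1$.

The sum is at most $T\varepsilon^2+C(1+V_T/\varepsilon)\lambda\ell$. Choose $\varepsilon=(V_T\lambda\ell/T)^{1/3}$, or let $\varepsilon\to0$ if $V_T=0$.

(ii) Let $q$ attain the minimum defining $A_{t_1}$. Put $f_i:=|\pi_i-q|$ and $f^*_t:=\max_{k\le t}k^{-1}\sum_{t-k<i\le t}f_i$. Every average entering $\beta_t(m)$ or $q_t$ is over a set that fills at least one eighth of an interval ending at $t$. Such an average is within $8f_t^*$ of $q$. Also $|\pi_t-q|\le f_t^*$, so $\beta_t(m)$ and $|\pi_t-q_t|$ are both at most $9f^*_t$.

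The maximal inequality of Hardy and Littlewood (1930) states that $\sum_{t\le t_1}(f_t^*)^2\le C\sum_{t\le t_1}f_t^2$. The last sum is at most $A_{t_1}$. ∎

### C.3 Proof of Theorem 1

The first four rounds and the $1/T$ terms contribute at most $C\lesssim d^{-2}$. If $p=1$, then $\Lambda_t\le d^{-2}$, and Proposition 2 with Lemma 4(i) proves the theorem.

Let $p\ge2$. The loss of a round is at most one. We may therefore replace $\Lambda_t$ in Proposition 2 by any deterministic $\lambda_t$ that bounds it with probability at least $1-C/T$.

Call a round $t\ge5$ *early* if $A_t<A_\circ$, and *late* otherwise. The early rounds precede the late ones. For $t>T_\star$, we have $A_t\ge2C_\circ\ell^2(p/d^2+G)\ge A_\circ$. Such a round is late and satisfies $\ell^2D/A_t\le d^{-2}$.

*Early rounds.* By Proposition 1(a) and $\Lambda_t\le s$, we can take $\lambda_t=Cd^{-2}+\lambda_t'$ with $\lambda'_t:=\min\{s,C\ell^2D/U_t\}$. Choose $h=m$. The definition of $U_t$ gives

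$$
\frac1m+\frac1N+\frac{(q_t-\pi_c)^2}{s}=\frac{U_t}{s}\Big(\frac1m+\frac1N\Big).
$$

Using $(\pi_t-\pi_c)^2\le2(\pi_t-q_t)^2+2(q_t-\pi_c)^2$, we obtain

$$
\lambda'_t\Big(\frac\ell m+\nu_t\Big)\lesssim(\pi_t-q_t)^2+\ell^3\frac Ds\Big(\frac1m+\frac1N\Big).
$$

By Lemma 4(ii) and $\sum_t1/m\lesssim\ell$, the early rounds contribute at most a constant times

$$
A_\circ+\frac{\ell^2}{d^2}+F+\ell^4\frac Ds\Big(1+\frac{T_\star}N\Big).\tag{11}
$$

It remains to bound $A_\circ$. Early rounds exist only if $s<A_\circ\lesssim\ell^2\max\{\sqrt D,G,H\}$. There are three cases.

- If the maximum is $G$, then $A_\circ\lesssim\ell^2G$.
- If it is $\sqrt D$, then $\sqrt D\lesssim\ell^2D/s$, so $A_\circ\lesssim\ell^4D/s$.
- If it is $H$, then $J=H\min\{1,(H/s)^{2/3}\}\gtrsim H\ell^{-4/3}$, so $A_\circ\lesssim\ell^4J$.

*Late rounds, temporal part.* Proposition 1(b) allows $\lambda_t=C(d^{-2}+\ell^2D/A_t)$, and $A_t\ge\max\{s,H\}$. Note that $B^{1/3}(D/\max\{s,H\})^{2/3}=J$. Lemma 4(i) with $\lambda=C\ell(d^{-2}+\ell^2D/\max\{s,H\})$ bounds the window terms by a constant times
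$$\ell^2(d^{-2}+G)+\ell^4(D/s+J).$$

*Late rounds, source part.* We have
$$\sum_{t\text{ late}}\lambda_t\nu_t\lesssim F+\ell^2D\sum_{t\le T_\star,\ t\text{ late}}\nu_t/A_t .$$
Put $Z_t:=\sum_{i\le t}(\pi_i-\pi_c)^2$ and $\gamma:=N/(N+T_\star)$. For $t\le T_\star$, the Cauchy–Schwarz inequality gives

$$
A_t=s+Z_t-\frac{\big(\sum_{i\le t}(\pi_i-\pi_c)\big)^2}{N+t}\ge s+\gamma Z_t .
$$

Late rounds also have $A_t\ge A_\circ\ge1$. Consequently,

$$
\sum_{t\le T_\star,\ t\text{ late}}\frac{\nu_t}{A_t}\le\frac{T_\star}{Ns}+\frac2s\sum_{t\le T_\star}\frac{Z_t-Z_{t-1}}{1+\gamma Z_t}\le\frac{T_\star}{Ns}+\frac{2\log(1+T)}{s\gamma}\le\frac{3\ell}s\Big(1+\frac{T_\star}N\Big).
$$

Adding the three contributions proves Eq. (5). ∎

### C.4 Proofs of the remarks

*Remark 1.* For $p=1$ no selection is needed, so give all source data to fold 4. The source event of Anonymous (2026) has probability at least $1-\delta$. On it, each source mean is within $\sqrt{\log(4/\delta)/(2n)}$ of its expectation, where $n$ is the size of that sample. Thus $z^2,z'^2\le\log(4/\delta)$.

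Their stability condition gives $|\widehat b-b|\le d/2$ on this event, so $(\widehat b^2+\tau^2)^{-1/2}\le2/d$. Eqs. (8)–(10) and Lemma 4(i) now give
$$\mathbb E[L_T\mid S_0]\lesssim\ell^2(d^{-2}+G)+\log(4/\delta)F .$$

*Remark 2.* The dimension enters the proof of Theorem 1 only through the bound $\|\zeta\|^2\le8p\ell$ in Lemma 3. If $\|\psi\|\le1$, Assumption 1 holds by Hoeffding's lemma, and $\mathbb E\|\zeta\|\le1$. The bounded-differences inequality gives $\|\zeta\|\le1+2\sqrt\ell\le\sqrt{16\ell}$ with probability at least $1-e^{-2\ell}$. This is the required bound with $p=2$. ∎

### C.5 Proof of Theorem 2

The case $p=1$ follows from Theorem 1. For $p\ge2$, set
$$A_\bullet:=C_\bullet\ell^2(p/d^2+G+B^{1/4}p^{1/2}d^{-3/2})$$
with $C_\bullet$ large, and suppose $A_t\ge A_\bullet$. Then $A_t\ge256V_T$ and $\|\theta^1\|^2\ge A_t/32$. We first show that, with probability at least $1-C/T$, the spectral dictionary has an entry with $|b(w)|\ge d/4$.

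If some $(\theta^1_k)^2\ge16p\ell/d^2$, Eq. (7) shows that row $k$ is such an entry. Otherwise, Lemma 1(ii) gives $\sum_{k>K}(\theta_k^1)^2\le20\sqrt{p\ell B/K}/d$. This tail is at most $A_t/64$ for

$$
K:=\min\big\{m+1,\ 2+\lceil1280^2p\ell B/(d^2A_t^2)\rceil\big\}.
$$

Thus $\|\theta^1_{\le K}\|^2\ge A_t/64$. Corresponding rounds of folds 1 and 2 are adjacent, so $\|\theta^1-\theta^2\|^2\le V_T\le A_t/256$. It follows that $\alpha:=\langle\theta^1_{\le K},\theta^2_{\le K}\rangle\ge A_t/128$.

Write $(Y^1_{\le K})^\top Y^2_{\le K}=\alpha\Delta\Delta^\top+E$. We use the standard net bound (Vershynin, 2018, Section 4.4). If an $n_1\times n_2$ matrix $Z$ has $x^\top Zy$ sub-Gaussian with proxy $\sigma^2$ for all unit $x,y$, then $\|Z\|\lesssim\sigma\sqrt{n_1+n_2+\ell}$ with probability at least $1-1/T$.

Apply this to $(\theta^1_{\le K})^\top\Xi^2_{\le K}$, to $(\Xi^1_{\le K})^\top\theta^2_{\le K}$, to $\Xi^1_{\le K}$, and, conditionally on fold 1, to $(\Xi^1_{\le K})^\top\Xi^2_{\le K}$. We get

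$$
\|E\|\lesssim d\sqrt{A_tp\ell}+\sqrt{(K+p\ell)p\ell}\lesssim d\sqrt{A_tp\ell}+p\ell+\frac{p\ell\sqrt B}{dA_t}.
$$

For large $C_\bullet$, this gives $\|E\|\le\alpha d^2/4$. A top left singular vector $w$ satisfies $\alpha d^2-\|E\|\le\alpha d|b(w)|+\|E\|$, so $|b(w)|\ge d/2$.

Next, Lemma 1(iii) gives a contrast for fold 3 with $x=A_t/(32\ell)$ and $k\le3+18\sqrt{B/x}$. Since $x\ge(C_\bullet/32)\ell(d^{-2}+G)$, we have $d^2x/16\ge576\ell k$. Lemma 2 yields $\Lambda_t\le144/d^2$.

By Proposition 2 and Lemma 4(i), the rounds with $A_t\ge A_\bullet$ contribute at most $C\ell^2(d^{-2}+G)+CF$. The derivation of Eq. (11) used only Proposition 1(a). It therefore bounds the other rounds, with $A_\bullet$ and $T$ in place of $A_\circ$ and $T_\star$. ∎

## D Proofs for the lower bounds

### D.1 A family with a hidden direction

Let $\Gamma$ be the standard Gaussian law on $\mathbb R^p$. For a unit vector $v$ and $|u|\le1$, put
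$$f_v(x):=\sin\langle v,x\rangle,\qquad P_{u,v}:=(1+uf_v)\Gamma .$$
Under $P_{u,v}$,
$$\mathbb Ee^{\langle w,X\rangle}=e^{\|w\|^2/2}\big(1+ue^{-1/2}\sin\langle v,w\rangle\big),\qquad \mathbb EX=ue^{-1/2}v .$$

Since $|\sin y-y|\le y^2/2$, for $|u|\le1/2$ the centered vector has variance proxy at most $1+e^{-1/2}/2<4/e$. We take the observation to be $\frac{\sqrt e}2X$. It has proxy at most 1 and mean $uv/2$.

For a slope $\kappa\in[2d,4d]$ and a center $o\in[0,1]$, set $P_\pi:=P_{\kappa(\pi-o),v}$. This is affine in $\pi$, and $|\kappa(\pi-o)|\le1/2$. It is therefore a prior-shift model that satisfies Assumption 1, with separation $\kappa/2\in[d,2d]$.

From now on $v$ is uniform on the sphere. Norms and inner products of functions are taken in $L^2(\Gamma)$. If $\|\phi\|\le1$, the map $v\mapsto\langle\phi,f_v\rangle$ is odd and 1-Lipschitz. A centered 1-Lipschitz function on the unit sphere is sub-Gaussian with proxy $C/p$ (Vershynin, 2018, Theorem 5.1.4). Hence

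$$
\mathbb Ee^{\lambda\langle\phi,f_v\rangle}\le e^{C\lambda^2/p}\quad(\lambda\in\mathbb R),\qquad\mathbb Ee^{cp\langle\phi,f_v\rangle^2}\le2.\tag{12}
$$

We also use the Donsker–Varadhan inequality $\mathbb E_Qg\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^g$.

**Lemma 5.** *For any data $Z$, the posterior mean $\bar f:=\mathbb E[f_v\mid Z]$ satisfies $\mathbb E\|\bar f\|^2\le\min\{1,C\,\mathrm I(v;Z)/p\}$, where $\mathrm I$ is mutual information.*

*Proof.* Clearly $\|\bar f\|\le1$. Fix $Z$, and let $K_Z$ be the divergence of the posterior from the prior. For a unit $\phi$, Donsker–Varadhan and Eq. (12) give $\lambda\langle\phi,\bar f\rangle\le K_Z+C\lambda^2/p$. Optimizing over $\lambda$ and $\phi$ gives $\|\bar f\|^2\le CK_Z/p$. Average over $Z$. ∎

For a vector $u=(u_i)$, let $Q_u$ be the marginal law of observations that, given $v$, are independent with laws $P_{u_i,v}$.

**Lemma 6.** *Let $u$ have entries in $[-1/2,1/2]$ and be constant on a set $I$ of $k$ indices. For $|\varepsilon|\le1/2$,*

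$$
\mathrm{TV}(Q_u,Q_{u+\varepsilon\mathbf 1_I})^2\lesssim k\varepsilon^2\min\Big\{1,\frac{\|u\|^2+k\varepsilon^2}{p}\Big\}.
$$

*Proof.* Let $u_I$ be the common value on $I$. Replace the observations in $I$ by $2k$ marked observations $(X_j,\sigma_j)$, independent given $v$, with density
$$1+(u_I+\varepsilon\sigma)f_v(x)$$
relative to $\Gamma$ times the uniform law on $\{\pm1\}$. Call the resulting marginal law of all data $R_\varepsilon$.

The marks are uniform and independent of $v$. With probability at least $1/2$, at least $k$ of them equal $+1$. On that event, keep the first $k$ observations marked $+1$, together with the observations outside $I$. The retained data have conditional law $Q_{u+\varepsilon\mathbf 1_I}$ under $R_\varepsilon$, and $Q_u$ under $R_0$. By Pinsker's inequality,

$$
\mathrm{TV}(Q_u,Q_{u+\varepsilon\mathbf 1_I})^2\le4\,\mathrm{TV}(R_\varepsilon,R_0)^2\le2\,\mathrm{KL}(R_\varepsilon\|R_0).
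$$

Without their marks, the data have the same law under $R_\varepsilon$ and $R_0$. Under $R_0$, the marks are independent of everything else. The divergence of a sign with mean $y$ from a uniform sign is at most $y^2$. So the chain rule gives

$$
\mathrm{KL}(R_\varepsilon\|R_0)\le\sum_{j=1}^{2k}\mathbb E\big(\mathbb E[\sigma_j\mid X_j,Z_j]\big)^2,
$$

where expectations are under $R_\varepsilon$, and $Z_j$ consists of all observations except $X_j$ and the marks $\sigma_1,\dots,\sigma_{j-1}$.

Let $\bar f_j:=\mathbb E[f_v\mid Z_j]$. Given $Z_j$, the pair $(X_j,\sigma_j)$ has density $1+(u_I+\varepsilon\sigma)\bar f_j(x)$. The $j$th summand therefore equals

$$
\varepsilon^2\,\mathbb E\int\frac{\bar f_j^2}{1+u_I\bar f_j}\,d\Gamma\le2\varepsilon^2\,\mathbb E\|\bar f_j\|^2 .
$$

Mutual information is at most the average divergence from any fixed reference law. Take the product reference law, and bound the divergence of each factor by its $\chi^2$ divergence. This gives $\mathrm I(v;Z_j)\le2\|u\|^2+2k\varepsilon^2$. Lemma 5 finishes the proof. ∎

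### D.2 Proof of Theorem 3

The supremum of the risk is at least its average over $v$. We use the following two-point bound. If $\mathrm{TV}(Q,Q')\le1/2$, then for any estimator $\widehat q$ and numbers $q,q'$,

$$
\tfrac12\mathbb E_Q(\widehat q-q)^2+\tfrac12\mathbb E_{Q'}(\widehat q-q')^2\ge(q-q')^2/8.\tag{13}
$$

This follows by integrating $(\widehat q-q)^2+(\widehat q-q')^2\ge(q-q')^2/2$ against $\min\{dQ,dQ'\}$.

Let $\pi_L\in\{\pi_0,1\}$ be the prior of the larger source sample. The smaller sample has size $n_{\min}$, and $n_{\min}\rho^2\le2s$. Choose a sign $\varsigma$ with $\pi_L+\varsigma/2\in[0,1]$. Below, $c_0$ is a small enough universal constant. If $D=0$, a fraction with denominator $D$ is read as $+\infty$.

*Perturbing the stream.* Fix $0<R\le c_0T$, and set
$$\alpha:=\sqrt{R/T}\le1/2,\qquad K:=\min\{T,\ 1+\lfloor\sqrt{B/R}\rfloor\}.$$
Divide the horizon into $K$ consecutive blocks of length at most $2T/K$. For $\omega\in\{0,1\}^K$, let the prior be $\pi_L+\varsigma\alpha\omega_j$ on block $j$. The variation is at most $(K-1)\alpha\le V$.

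Use $\kappa=2d$ and $o=\pi_L$. The vector $u$ of all source and stream observations then has $\|u\|^2\le4d^2(2s+R)$. By Lemma 6, two paths that differ on one block satisfy

$$
\mathrm{TV}^2\lesssim\frac RK\min\Big\{d^2,\frac{s+R}D\Big\}.\tag{14}
$$

If this forces $\mathrm{TV}\le1/2$, averaging Eq. (13) over $\omega$ and summing over rounds gives risk at least $R/8$.

For $K=T$, the right-hand side of Eq. (14) is at most $c_0$. Otherwise $K\ge\max\{1,\sqrt{B/R}\}$. Take $R=c_0\min\{T,\Psi\}$. The right-hand side is then at most $2c_0$ for each of the following choices, where a zero value of $\Psi$ needs no proof:

- $\Psi=d^{-2}$, because $Rd^2\le c_0$.
- $\Psi=G$, because $R^{3/2}d^2\le c_0\sqrt B$.
- $\Psi=J$, because $R^{3/2}s$ and $R^{5/2}$ are both at most $c_0D\sqrt B$.
- $\Psi=D/s$ when $s^2>D$, because then $R\le s$ and $R(s+R)\le2c_0D$.

*Perturbing the smaller source sample.* Fix $\alpha\in(0,1/2]$ and $\eta\in(0,1]$, and compare two models with constant paths. The first has slope $2d$ and target prior $\pi_L+\varsigma\alpha$. The second has slope $2d(1+\eta)$ and target prior $\pi_L+\varsigma\alpha/(1+\eta)$.

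If $T\le N$, center both models at $\pi_L$. Otherwise center each at its own target prior. In both cases, the two vectors $u$ agree on the stream and on the larger source sample. On the smaller sample they differ by $\pm2d\eta\rho$. With $n_*:=\min\{T,N\}$, we also have $\|u\|^2\lesssim d^2(s+n_*\alpha^2)$. Lemma 6 gives

$$
\mathrm{TV}^2\lesssim\eta^2s\min\Big\{d^2,\frac{s+n_*\alpha^2}D\Big\}.
$$

The target priors differ by at least $\alpha\eta/2$. Whenever $\mathrm{TV}\le1/2$, Eq. (13) therefore gives risk at least $T\alpha^2\eta^2/32$. Each of the following choices makes the right-hand side at most $2c_0$:

- $\alpha=1/2$ and $\eta^2=c_0\min\{1,1/(d^2s)\}$. The risk is at least $c\min\{T,T/(d^2s)\}$.
- If $s^2\le D$: $\alpha^2=\min\{1/4,D/(sn_*)\}$ and $\eta^2=c_0$. Since $T/n_*\ge\frac12(1+T/N)$, the risk is at least $c\min\{T,\frac Ds(1+\frac TN)\}$.
- If $s^2>D>0$: $\alpha^2=s/N\le1/4$ and $\eta^2=c_0D/s^2$. The risk is at least $cDT/(sN)$. The remaining term $D/s$ was obtained from the stream.

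The risk is thus at least $c\min\{T,\Psi\}$ for every summand $\Psi$ in Eq. (6). There are finitely many summands, so the theorem follows. ∎

### D.3 Proof of Proposition 3

Use $\kappa=2d$ and $o=\pi_L$. Then $\mathbb E_{P_+}\phi-\mathbb E_{P_-}\phi=2d\langle\phi,f_v\rangle$ and $\|\phi\|\le1$. The $\chi^2$ bound in the proof of Lemma 6 gives $\mathrm I(v;S_0)\le8d^2s$.

Apply Donsker–Varadhan to the joint law of $(v,\phi)$ against the product of its marginals. The second bound in Eq. (12) yields
$$cp\,\mathbb E\langle\phi,f_v\rangle^2\le8d^2s+\log2\le9d^2s .$$
The expected squared separation is therefore at most $Cd^4s/p\le Cs/D$. Some fixed $v$ satisfies the same bound, and Markov's inequality completes the proof. ∎
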